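# Sharp Limits on the Structure of Constrained Optimal Policies for First Passage Criteria in Two-Action Semi-Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A controller who must respect a bound on an expected cost often has to randomize, but only a little. Huang and Guo [6] consider semi-Markov decision processes (SMDPs) that run until the first passage to a target set, with a discount rate depending on the state and the action. Under contraction, compactness-continuity and Slater conditions, they prove that a problem with one constraint has an optimal stationary policy randomizing in at most one state. Such a theorem does not say where the randomization occurs, with which probability, or what is done in the other states. Since $N$ constraint constants form only an $N$-parameter family, one might expect that in any fixed model most candidates can be discarded in advance.

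This paper determines how far that is possible, under the contraction condition of [6] and for initial distributions charging every state outside the target set. Call a stationary policy *forced* if it is the only optimal stationary policy for some constraint constants. For every $k\ge0$ we construct a denumerable two-action model with $2k+2$ costs in which *every* policy randomizing in at most $k$ states is forced. In this model the action changes nothing except the discount rate. If actions may change the transition law, $2k+1$ costs suffice. Both numbers are minimal once enough states offer a choice. If actions affect neither the transition law nor the discount rate, at least one cost per such state is needed.

We also give a quantitative answer for finite models with at most two actions per state, $n$ states having two. For fixed $N$, the number of ways to choose $N$ randomized states and the actions elsewhere is of order $2^nn^N$. The number needed to cover all constraint constants is, in the worst case, of exact order $2^nn^{\lfloor (N-1)/2\rfloor}$. For uncontrolled transition laws and $N\ge2$, the exact order is $2^nn^{\lfloor N/2\rfloor-1}$.

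Earlier work on constrained processes bounds the amount of randomization. Beutler and Ross [2] obtain one randomized state for average reward SMDPs. Feinberg and Shwartz [4] show that $N$ additional actions suffice for $N$ discounted constraints. Li, Ju and Shroff [8] use adjacency of policies to compute Pareto fronts. The closest results to ours are geometric. Murty [10] shows that a parametric linear program can have exponentially many optimal bases. Babson, Billera and Chan [1] construct neighborly cubical spheres and study upper bounds for their face numbers. Joswig and Ziegler [7] project deformed finite-dimensional cubes into dimension $2k+2$ while preserving the $k$-skeleton, and Sanyal [11] finds a topological obstruction for products of triangles. Our numbers for unrestricted transition laws agree with this geometry, and we do not claim them as new facts about polytopes. What is new, as far as we know, is their attainment by decision processes, in a single infinite model, and the different sharp threshold and exponent when the transition law is uncontrolled.

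The examples are verified by constructing Lagrange multipliers. We combine Gale's squared polynomials [5] with a folding recursion of tent map type. The transition structure of the second example resembles that of Melekopoglou and Condon [9]. The extra cost in the first recalls Smale's embedding of arbitrary dynamics in a competitive system with one more dimension [13]. The converse bounds rest on a sign property of differences of occupation measures (Lemma 3.3). We combine it with a null space argument familiar from sparse recovery [3] and with Seidel's counting argument [12].

Section 2 contains the model, the examples and the main results. Section 3 collects the lemmas, and Sect. 4 completes the proofs.

## 2 The Control Model

We use the model of [6] with finite action sets and $N\ge1$ costs:

$$\{E,\ B,\ (A(i),i\in E),\ Q(\cdot,\cdot\mid i,a),\ r(i,a),\ c_1(i,a),\dots,c_N(i,a),\ \alpha(i,a),\ \mu\}.$$

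The state space $E$ is finite or denumerable, $B\subset E$ is the target set, and $\mu$ is the initial distribution. Under action $a$ in state $i$, the probability of jumping within time $t$ and landing in $j$ is $Q(t,j\mid i,a)$. The functions $r$, $c_l$ and $\alpha\ge0$ are the reward, cost and discount rates. We call the kernel *uncontrolled* if $Q(\cdot,\cdot\mid i,a)$ does not depend on $a$.

Let $\Pi$ be the set of randomized history-dependent policies and $\Phi$ the set of randomized stationary ones. Members of $\Phi$ that agree on $B^c$ are identified. Let $Z(t)$ and $W(t)$ be the state and action at time $t$, and let $\tau_B$ be the first passage time to $B$. For a rate $g$ and $\pi\in\Pi$, put

$$V_g(\pi):=E_\mu^\pi\left[\int_0^{\tau_B}e^{-\int_0^t\alpha(Z(u),W(u))\,du}\,g(Z(t),W(t))\,dt\right].$$

Write $V_c=(V_{c_1},\dots,V_{c_N})$. Given $\gamma\in\mathbb R^N$, a policy is *feasible* if $V_c(\pi)\le\gamma$. It is *constrained optimal* if it maximizes $V_r$ among the feasible policies. The *Slater condition* asks that some policy satisfy all $N$ inequalities strictly.

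As in [6], set

$$\tilde g(i,a):=g(i,a)\int_0^\infty e^{-\alpha(i,a)t}\bigl(1-Q(t,E\mid i,a)\bigr)dt,\qquad m(j\mid i,a):=\int_0^\infty e^{-\alpha(i,a)t}Q(dt,j\mid i,a).$$

**Assumption 2.1.**

*(a) There are $\delta,\varepsilon>0$ with $Q(\delta,E\mid i,a)\le1-\varepsilon$ for all $i,a$.*

*(b) There are $M>0$, $\beta\in(0,1)$ and a function $w\ge1$ such that, for $i\in B^c$ and $a\in A(i)$,*
$$|\tilde r(i,a)|,\ |\tilde c_l(i,a)|\le Mw(i),\qquad \sum_{j\in B^c}w(j)m(j\mid i,a)\le\beta w(i).$$

*(c) $\mu(i)>0$ for all $i\in B^c$, and $\sum_{i\in B^c}w(i)\mu(i)<\infty$.*

*Remark 2.1.* Apart from the positivity of $\mu$, these conditions are taken from [6]. The compactness-continuity condition imposed there is automatic for finite action sets.

**Definition 2.1.** A *pattern* is a family $F=(F(i),i\in B^c)$ of nonempty sets $F(i)\subset A(i)$. Its *order* is $\sum_i(|F(i)|-1)$. A policy $\varphi\in\Phi$ is *carried by* $F$ if $\varphi(F(i)\mid i)=1$ on $B^c$. The order of $\varphi$ is that of the smallest pattern carrying it.

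With two actions per state, the order of a policy is the number of states in which it randomizes. The policies described in [6, Theorem 11.2.1] are exactly those of order at most one.

**Definition 2.2.** A policy $\varphi\in\Phi$ is *forced* if, for some $\gamma$, it is the only constrained optimal policy in $\Phi$. The model is *$k$-exhaustive* if every policy of order at most $k$ is forced.

A subclass of $\Phi$ that contains an optimal policy for every feasible $\gamma$ must contain every forced policy.

We now give the two examples. Fix $k\ge0$ and put

$$\rho:=\frac1{108(k+1)4^k},\qquad C:=4^{k+1}.$$

In both, $E=\{0,1,2,\dots\}$, $B=\{0\}$, $A(i)=\{-1,+1\}$, and $\mu(i)=3\cdot4^{-i}$ for $i\ge1$. Sojourn times are exponential with mean one and independent of the next state. The reward rate is

$$r(i,a):=C\sum_{l=1}^Nc_l(i,a)-\rho^i. \tag{1}$$

*Example 2.1 (only the discount rate is controlled).* Let $\alpha(i,+1)=2$ and $\alpha(i,-1)=5$. Under either action the process jumps from $i$ to $\max\{i-\xi,0\}$, where
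$$P(\xi=l)=p_l:=4(l-1)3^{-l},\qquad l\ge1.$$
There are $N=2k+2$ cost rates, all independent of the action:
$$c_1(i)=3^{-i},\qquad c_2(i)=i\,3^{-i},\qquad c_{2+l}(i)=i^l\rho^i\quad(1\le l\le2k).$$

*Example 2.2 (no discounting).* Let $\alpha\equiv0$. Action $+1$ leads from $i$ to $\max\{i-1,0\}$. Action $-1$ leads to $\max\{i-\zeta,0\}$, where $P(\zeta=l)=2^{1-l}$ for $l\ge2$. There are $N=2k+1$ cost rates:
$$c_1(i,a)=2^{1-i}\,\mathbb 1_{\{a=-1\}},\qquad c_{1+l}(i,a)=c_1(i,a)+i^l\rho^i\quad(1\le l\le2k).$$

The *$n$-truncation* of either example is its restriction to $\{0,\dots,n\}$, with $\mu$ renormalized.

**Theorem 2.1.** *Examples 2.1 and 2.2, and their truncations, satisfy Assumption 2.1 and are $k$-exhaustive. More precisely, each $\varphi$ of order at most $k$ is the only constrained optimal policy in $\Phi$ for $\gamma=V_c(\varphi)$. The Slater condition holds at this $\gamma$ for all such $\varphi$ except one.*

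*Proof.* See Sect. 4. □

The exception cannot be avoided, because a policy minimizing $V_{c_1}$ violates the Slater condition at its own cost vector. The next result shows that the numbers of costs are minimal, and that the other features of the examples are needed.

**Theorem 2.2.** *Suppose that a model satisfies Assumption 2.1 and is $k$-exhaustive, $k\ge0$. Let $n\le\infty$ be the number of states in $B^c$ with at least two actions.*

*(a) If $n\ge N+2$, then $N\ge2k+1$.*

*(b) If $n\ge N+2$ and the kernel is uncontrolled, then $N\ge2k+2$.*

*(c) If the kernel is uncontrolled and $\alpha(i,a)$ does not depend on $a$, then $N\ge n$.*

*(d) At most $N$ states in $B^c$ have three or more actions.*

*Proof.* See Sect. 4. □

*Remark 2.2.* For $n=\infty$, the least number of constraints with which one model can force all policies of the form in [6, Theorem 11.2.1] is therefore three. It is four for uncontrolled kernels. No finite number suffices if, in addition, the discount rate is independent of the action. Part (d) is a version of the obstruction in [11].

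**Definition 2.3.** A list of patterns, each of order at most $N$, is *complete* if, for every $\gamma$ admitting a feasible policy, some member carries a constrained optimal policy.

Write $S(n,k):=\sum_{j=0}^k\binom nj2^{n-j}$. This is the number of patterns of order at most $k$ when $n$ states have two actions and the others have one.

**Theorem 2.3.** *Consider finite models satisfying Assumption 2.1 in which $n\ge N$ states of $B^c$ have two actions and the others have one.*

*(a) Let $\kappa=\lfloor(N-1)/2\rfloor$. Every such model has a complete list with at most $2S(n,\kappa)$ members. In some such model, every complete list has at least $3^{-N}S(n,\kappa)$ members.*

*(b) Among models with an uncontrolled kernel and $N\ge2$, both assertions hold with $\kappa=\lfloor N/2\rfloor-1$.*

*Proof.* See Sect. 4. □

*Remark 2.3.* These results concern exact optimality. We make no claim about the number of policies needed for approximate optimality.

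## 3 Technical Preliminaries

Assumption 2.1 holds throughout this section, and sums over states run over $B^c$. For a function $y$ on state-action pairs, write

$$\bar y(i):=\sum_ay(i,a),\qquad \langle g,y\rangle:=\sum_{i,a}\tilde g(i,a)y(i,a).$$

Call $y$ *summable* if $\sum_{i,a}|y(i,a)|w(i)<\infty$, and use the same term for row vectors on $B^c$. For $\varphi\in\Phi$, let $M_\varphi(i,j):=\sum_a\varphi(a\mid i)m(j\mid i,a)$.

Let $T_t$, $J_t$ and $A_t$ be the $t$th decision epoch, state and action. The *occupation measure* of $\pi$ is

$$\nu_\pi(i,a):=E^\pi_\mu\sum_{t\ge0}e^{-\int_0^{T_t}\alpha(Z(u),W(u))\,du}\,\mathbb 1_{\{T_t<\tau_B,\ J_t=i,\ A_t=a\}}.$$

**Lemma 3.1.** *Let $g$ be a linear combination of $r,c_1,\dots,c_N$.*

*(a) Each $\nu=\nu_\pi$ is summable, satisfies $V_g(\pi)=\langle g,\nu\rangle$, and solves*
$$\bar\nu(j)=\mu(j)+\sum_{i,a}\nu(i,a)m(j\mid i,a),\qquad j\in B^c. \tag{2}$$

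*(b) For $\varphi\in\Phi$ and summable $e$, the only summable solution of $x=e+xM_\varphi$ is $x=\sum_{t\ge0}eM_\varphi^t$. In particular, $\nu_\varphi$ is the only summable, possibly signed, solution of (2) with $\nu(i,a)=\bar\nu(i)\varphi(a\mid i)$.*

*(c) Let $v/w$ be bounded, and define the gap*
$$d(i,a):=v(i)-\tilde g(i,a)-\sum_jm(j\mid i,a)v(j).$$
*Then, for every $\pi\in\Pi$,*
$$V_g(\pi)=\sum_i\mu(i)v(i)-\sum_{i,a}\nu_\pi(i,a)d(i,a). \tag{3}$$

*Proof.* By [6, (11.10)], $V_g(\pi)$ is the expected discounted sum of $\tilde g(J_t,A_t)$ over the epochs before $\tau_B$. By [6, (11.11)], epoch $t$ contributes at most $\beta^t\sum_i\mu(i)w(i)$ to $\sum_{i,a}\nu_\pi(i,a)w(i)$. Conditioning on the preceding epoch gives (2), which proves (a).

The map $x\mapsto xM_\varphi$ has norm at most $\beta$ for the norm $\sum_i|x(i)|w(i)$, which proves (b). For (c), multiply (2) by $v(j)$ and sum over $j$. All the series converge absolutely. □

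For a pattern $F$ of finite order, let $Y(F)$ be the space of summable functions $y$ that vanish outside $F$ and satisfy

$$\bar y(j)=\sum_{i,a}y(i,a)m(j\mid i,a),\qquad j\in B^c. \tag{4}$$

**Lemma 3.2.** *Choose $f(i)\in F(i)$ for every $i$. Arbitrary values $y(i,a)$ for $a\in F(i)\setminus\{f(i)\}$ extend uniquely to an element of $Y(F)$. Thus $\dim Y(F)$ is the order of $F$.*

*Proof.* For the remaining unknowns $x(i)=y(i,f(i))$, equation (4) reads $x=e+xM_f$ with a given summable $e$. Apply Lemma 3.1(b). □

Suppose that $|F(i)|\le2$ for all $i$, and let $y\in Y(F)$. Call a state *positive* for $y$ if $y$ is strictly positive on two of its actions. Call it *negative* if $y$ is strictly negative on two actions, and *mixed* if $y$ takes both a strictly positive and a strictly negative value there. Let $n_+$, $n_-$ and $n_0$ count the states of these three kinds.

**Lemma 3.3.** *Let $F$ have order $t$, with $|F(i)|\le2$ for all $i$, and let $0\ne y\in Y(F)$. Then*
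$$\min\{n_+,n_-\}\le\lfloor(t-1)/2\rfloor.$$
*If the kernel is uncontrolled and $t\ge2$, then*
$$\min\{n_+,n_-\}\le\lfloor t/2\rfloor-1.$$

*Proof.* Clearly $n_++n_-+n_0\le t$. At each state that is not mixed, $y(i,a)=\bar y(i)\psi(a\mid i)$ for some probability $\psi(\cdot\mid i)$. If $n_0=0$, then (4) becomes $\bar y=\bar yM_\psi$. This gives $\bar y=0$ and hence $y=0$. So $n_0\ge1$, and the first bound follows.

Now let the kernel be uncontrolled, and suppose that $i_0$ is the only mixed state, with $F(i_0)=\{a,a'\}$. Setting $\psi(a\mid i_0)=1$, we can write (4) as

$$\bar y=e+\bar yM_\psi,\qquad e:=y(i_0,a')\bigl[m(\cdot\mid i_0,a')-m(\cdot\mid i_0,a)\bigr].$$

The two rows in the bracket are Laplace transforms of the same kernel at two discount rates. Hence $e\ge0$ or $e\le0$. By Lemma 3.1(b), the same is true of $\bar y$, so $n_+=0$ or $n_-=0$. Therefore either $\min\{n_+,n_-\}=0$ or $n_0\ge2$. The second bound holds in both cases. □

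The next two lemmas give a necessary condition and a sufficient condition for a model to be $k$-exhaustive.

**Lemma 3.4.** *Let the model be $k$-exhaustive and let $F$ have finite order. If $0\ne y\in Y(F)$, $\langle c,y\rangle=0$ and $\langle r,y\rangle\ge0$, then*
$$\sum_i\bigl(|\{a:y(i,a)<0\}|-1\bigr)^+\ge k+1. \tag{5}$$

*Proof.* Suppose that (5) fails. Then some $\varphi$ of order at most $k$, carried by $F$, gives positive probability to every action with $y(i,a)<0$.

Recall that $\bar\nu_\varphi\ge\mu>0$. For small $\varepsilon>0$, the function $\nu':=\nu_\varphi+\varepsilon y$ is therefore nonnegative, with $\bar\nu'(i)>0$, at the finitely many states with $|F(i)|>1$. Put $\varphi'(a\mid i):=\nu'(i,a)/\bar\nu'(i)$ at these states, and $\varphi':=\varphi$ elsewhere. Lemma 3.1(b) gives $\nu'=\nu_{\varphi'}$.

Thus $\varphi'\ne\varphi$, $V_c(\varphi')=V_c(\varphi)$ and $V_r(\varphi')\ge V_r(\varphi)$. Hence $\varphi$ is not forced, a contradiction. □

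**Lemma 3.5.** *Let $A(i)=\{-1,+1\}$ on $B^c$. Suppose that, for each $s\in\{-1,0,1\}^{B^c}$ with at most $k$ zeros, there are $\lambda\in(0,\infty)^N$ and a bounded $v$ whose gap for $g=r-\lambda\cdot c$ satisfies*
$$d(i,a)>0\ \text{ if }a=-s_i,\qquad d(i,a)=0\ \text{ otherwise}. \tag{6}$$
*Then each $\varphi$ of order at most $k$ is the only constrained optimal policy in $\Phi$ for $\gamma=V_c(\varphi)$.*

*Proof.* Put $s_i=0$ where $\varphi$ randomizes, and let $s_i$ be the action of $\varphi$ elsewhere. By (3) and (6), every feasible $\pi\in\Pi$ satisfies

$$V_r(\pi)=\sum\mu v-\sum\nu_\pi d+\lambda\cdot V_c(\pi)\le\sum\mu v+\lambda\cdot\gamma=V_r(\varphi).$$

So $\varphi$ is constrained optimal. If $\pi$ is also constrained optimal, equality holds. Then $V_c(\pi)=\gamma$, and $\nu_\pi(i,-s_i)=0$ whenever $s_i\ne0$.

Fix a state $j$ with $s_j=0$ and an action $a$. Change $s_j$ to $-a$, and let $d'$ be the gap supplied for the new sequence. Since $\pi$ and $\varphi$ have the same reward and costs, (3) gives $\sum\nu_\pi d'=\sum\nu_\varphi d'$. Only the pair $(j,a)$ contributes to either sum, so $\nu_\pi(j,a)=\nu_\varphi(j,a)$.

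It follows that $\nu_\pi(i,a)=\bar\nu_\pi(i)\varphi(a\mid i)$ at every state. As $\bar\nu_\pi\ge\mu>0$, a stationary $\pi$ must equal $\varphi$. □

The last lemma produces sequences with prescribed zeros. Its constants do not depend on where the zeros lie, which is what allows an infinite state space.

**Lemma 3.6.** *Let real numbers $\eta_1,\eta_2,\eta_1',\eta_2'$ satisfy*
$$\theta:=\sum_{l=1}^24^{kl}\bigl(|\eta_l|+|\eta'_l|\bigr)\le\frac1{3(k+1)}.$$
*Let $s_j\in\{-1,0,1\}$, $j\ge1$, have at most $k$ zeros. Then there are a polynomial $q(j)=1+\sum_{l=1}^{2k}q_lj^l$ and numbers $x_j\ge0$ such that $x_j=0$ if and only if $s_j=0$, and*
$$x_j=q(j)+\sum_{l=1}^2\bigl[\eta_l\,q(j+l)+\eta_l'\,s_{j+l}x_{j+l}\bigr],\qquad j\ge1. \tag{7}$$
*Moreover,*
$$\sum_l|q_l|\le3\cdot4^k,\qquad \max\{|q(j)|,x_j\}\le3\cdot4^{kj}\quad(j\ge1). \tag{8}$$

*Proof.* Let $D:=\{i:s_i=0\}$. For integers $j\ge0$ and $i\in D$, put

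$$\omega(j):=\prod_{i'\in D}\max\{1,|j-i'|\}^2,\qquad H(j):=\prod_{i'\in D}(j-i')^2,\qquad H_i(j):=\prod_{i'\in D\setminus\{i\}}(j-i')^2.$$

Then $H=\omega$ off $D$ and $H=0$ on $D$. Also $0\le H_i\le\omega$, $H_i(i)=\omega(i)$, and $H_i=0$ on $D\setminus\{i\}$. Finally, $\omega(j+1)\le4^k\omega(j)$.

Consider the complete metric space of sequences $y$ with
$$\|y\|:=\sup_{j\ge1}\frac{|y_j|}{\omega(j)}\le\frac1{2(k+1)}.$$
For such $y$, define

$$q^y:=H-\sum_{i\in D}\frac{y_i}{\omega(i)}H_i,\qquad x^y_j:=q^y(j)+y_j.$$

Both $|q^y-H|$ and $|x^y-H|$ are at most $\omega/2$. Hence $|q^y|,|x^y|\le3\omega/2$ and $q^y(0)\ge\omega(0)/2$. Moreover, $x^y\ge\omega/2$ off $D$, while $x^y=0$ on $D$ by construction.

Let $\Psi(y)_j$ be the sum over $l$ in (7), evaluated at $q^y$ and $x^y$. Then

$$\|\Psi(y)\|\le\tfrac32\theta\le\frac1{2(k+1)},\qquad \|\Psi(y)-\Psi(y')\|\le(k+1)\theta\|y-y'\|\le\tfrac13\|y-y'\|.$$

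So $\Psi$ has a fixed point $y$, and the pair $(q^y,x^y)$ satisfies (7). Since (7) is homogeneous, we may divide the pair by $q^y(0)$ to obtain $(q,x)$.

The second bound in (8) follows from $\omega(j)\le4^{kj}\omega(0)$. For the first, the absolute values of the coefficients of $H$, or of any $H_i$, sum to at most $\prod_{i\in D}(1+i)^2\le4^k\omega(0)$. Those of $q^y$ therefore sum to at most $\frac32\,4^k\omega(0)\le3\cdot4^kq^y(0)$. □

## 4 Proofs of Theorems 2.1–2.3

**Proof of Theorem 2.1.** Since $i^l\le4^{ki}$ for $l\le2k$, all rates are bounded. Assumption 2.1 holds with $w\equiv1$ and $\beta=1/3$ in Example 2.1, and with $w(i)=2^i$ and $\beta=1/2$ in Example 2.2.

Fix $s$ with at most $k$ zeros. We verify the hypothesis of Lemma 3.5. In view of (1), it suffices to obtain (6) for a rate of the form

$$g=-\rho^j+\sum_{l=1}^Nu_lc_l,\qquad |u_l|<C, \tag{9}$$

because then $\lambda_l=C-u_l>0$. All jumps go downward, so the verification also covers the truncations.

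*The case of Example 2.1.* For a rate $g$ independent of the action,
$$\tilde g(j,a)=\delta_ag(j),\qquad m(i\mid j,a)=\delta_ap_{j-i}\quad(1\le i<j),\qquad \delta_a:=\frac1{1+\alpha(j,a)}=\frac14+\frac a{12}.$$

Put $\varepsilon:=3\rho$. Apply Lemma 3.6 with $\eta_1=-2\varepsilon$, $\eta_2=\varepsilon^2$ and $\eta'_l=3\eta_l$. This is allowed because $\theta\le12\cdot4^k\varepsilon=1/(3k+3)$. Define

$$t_j:=q(j)+3s_jx_j,\qquad z_j:=3\rho^js_jx_j,\qquad v(j):=\frac{z_j}4+\frac{|z_j|}{12}.$$

The sign of $z_j$ is $s_j$, and $v$ is bounded by (8). Equation (7) gives

$$\rho^j\bigl(t_j-2\varepsilon t_{j+1}+\varepsilon^2t_{j+2}\bigr)=\rho^j(x_j+3s_jx_j)=4v(j). \tag{10}$$

Choose $u_1,u_2$ so that $u_1+ju_2=\varepsilon^jt_j$ for $j=1,2$. By (8), both right-hand sides are at most $1/3$ in absolute value, so $|u_1|,|u_2|\le1$. Thus
$$g(j):=(u_1+ju_2)3^{-j}-\rho^jq(j)$$
has the form (9), with $u_{2+l}=-q_l$.

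Consider $U_j:=z_j-g(j)=\rho^jt_j-(u_1+ju_2)3^{-j}$. By (10),

$$U_1=U_2=0,\qquad U_j-6U_{j+1}+9U_{j+2}=4v(j)\quad(j\ge1). \tag{11}$$

The sequence $\sum_{i=1}^{j-1}p_{j-i}v(i)$ also satisfies (11), because $p_1=0$, $9p_2=4$, and $p_l-6p_{l+1}+9p_{l+2}=0$ for $l\ge1$. Since (11) has only one solution,
$$z_j=g(j)+\sum_{i=1}^{j-1}p_{j-i}v(i).$$
The gap is therefore
$$d(j,a)=v(j)-\delta_az_j=\frac{|z_j|-az_j}{12},$$
which satisfies (6).

It remains to check the Slater condition. The law of the state process does not depend on the policy, and all cost rates are positive on $B^c$. So the policy $f\equiv-1$, which always uses the larger discount rate, minimizes each cost along every path. Any other $\varphi\in\Phi$ starts with action $+1$ with positive probability. Hence $V_{c_l}(f)<V_{c_l}(\varphi)$ for all $l$.

*The case of Example 2.2.* Here $\tilde g=g$, and $m$ is the transition probability. Apply Lemma 3.6 with $\eta_1'=2\rho$ and the other three coefficients zero. Then $z_j:=2\rho^js_jx_j$ has sign $s_j$, and (7) reads

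$$z_{j+1}=\tfrac12|z_j|-\rho^jq(j). \tag{12}$$

Put $u:=-z_1$, so that $|u|<1$ by (8). The rate
$$g(j,a):=uc_1(j,a)-\rho^jq(j)$$
has the form (9), with $u_1=u+\sum_lq_l$ and $u_{1+l}=-q_l$. Set $v(0):=0$, and define recursively

$$U_j:=2^{1-j}u+\sum_{i=1}^{j-2}2^{1-j+i}v(i),\qquad v(j):=-\rho^jq(j)+\max\{v(j-1),U_j\}.$$

Then $U_{j+1}=\frac12(U_j+v(j-1))$. Hence $\max\{|v(j-1)|,|U_j|\}$ increases by at most $\rho^j|q(j)|$ at step $j$, and $v$ is bounded by (8). Furthermore,
$$v(j)-U_{j+1}=\tfrac12|v(j-1)-U_j|-\rho^jq(j).$$
Since $v(0)-U_1=z_1$, comparison with (12) gives $v(j-1)-U_j=z_j$ for all $j$. The two entries of the maximum correspond to the actions $+1$ and $-1$. Thus $d(j,a)=(|z_j|-az_j)/2$, which satisfies (6).

For the Slater condition, apply Lemma 3.1(c) to $c_{1+l}$ with $v(j)=\sum_{i=1}^ji^l\rho^i$. Under action $-1$ in state $j$, the next state is below $i$ with probability $2^{1-j+i}$ for $1\le i<j$. Hence

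$$d(j,+1)=0,\qquad d(j,-1)=-2^{1-j}\Bigl(1-\sum_{i=1}^{j-1}2^ii^l\rho^i\Bigr)<0,$$

where we used $2^ii^l\rho^i\le54^{-i}$. By (3), the policy $f\equiv+1$ has a strictly smaller $c_{1+l}$-cost than every other member of $\Phi$. The same plainly holds for $c_1$. □

**Proof of Theorem 2.2.** (a), (b) Choose a pattern $F$ with two actions at $N+2$ states and one action elsewhere. By Lemma 3.2, some $0\ne y\in Y(F)$ satisfies the $N+1$ equations $\langle r,y\rangle=0$ and $\langle c,y\rangle=0$. Lemma 3.4 applies to both $y$ and $-y$, so $\min\{n_+,n_-\}\ge k+1$.

Lemma 3.3 with $t=N+2$ now gives $k+1\le\lfloor(N+1)/2\rfloor$, which is (a). For an uncontrolled kernel it gives $k+1\le\lfloor N/2\rfloor$, which is (b).

(c) Suppose that $n\ge N+1$, and choose $F$ with two actions at $N+1$ states and one elsewhere. Some $0\ne y\in Y(F)$ has $\langle c,y\rangle=0$. Changing its sign if necessary, we may assume that $\langle r,y\rangle\ge0$. Since $m$ does not depend on the action, (4) and Lemma 3.1(b) give $\bar y=0$. So $y$ is negative on at most one action per state, contrary to (5).

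(d) Suppose that $F$ has three actions at $N+1$ states and one elsewhere. Then $\{y\in Y(F):\langle c,y\rangle=0\}$ contains a subspace of dimension $N+2$. Map each point $y$ of its unit sphere to the vector of medians of the three values $y(i,\cdot)$ at these $N+1$ states.

This map is continuous and odd. By the Borsuk–Ulam theorem, every continuous odd map from the unit sphere of $\mathbb R^{N+2}$ to $\mathbb R^{N+1}$ has a zero. At such a zero, each of $y$ and $-y$ is negative on at most one action per state. One of them has nonnegative reward, contrary to (5). □

**Proof of Theorem 2.3.** We treat (a) and (b) together, with the respective values of $\kappa$.

*Lower bounds.* Take $k=\kappa$, and use the $n$-truncation of Example 2.2 for (a) and of Example 2.1 for (b). If the example has only $N-1$ costs, repeat one of its constraints. By Theorem 2.1, each of the $S(n,\kappa)$ patterns of order at most $\kappa$ is the support of a forced policy. It must therefore be contained in a member of every complete list. A member contains at most $3^N$ patterns, and the lower bounds follow.

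*Upper bounds.* Let $P$ be the set of nonnegative solutions of (2). By Lemma 3.1, it is the polytope of all occupation measures, and each of its points equals $\nu_\varphi$ for some $\varphi\in\Phi$. Because $\mu>0$, the support of each point is a pattern, and every pattern occurs. So the nonempty faces of $P$ correspond to the patterns $F$, and the face of $F$ has direction space $Y(F)$.

Assume first that the data are *generic*, in the following sense:

- $\langle c,\cdot\rangle$ maps $Y(F)$ bijectively onto $\mathbb R^N$ for every $F$ of order $N$;
- $(\langle r,\cdot\rangle,\langle c,\cdot\rangle)$ is injective on $Y(F)$ for every $F$ of order $N+1$.

For $\lambda\in\mathbb R^N$, let $F_\lambda$ be the pattern of the face on which the Lagrangian $\langle r-\lambda\cdot c,\cdot\rangle$ is maximal. By the second condition, its order is at most $N$. Let $\mathcal L$ be the list of those $F_\lambda$ whose order is exactly $N$.

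*Step 1. For each $\nu\in P$, the face of some member of $\mathcal L$ contains a point with the same costs as $\nu$ and at least its reward.*

Let $\nu^*$ maximize the reward among the points of $P$ with the same costs as $\nu$. By linear programming duality, $\nu^*$ maximizes a Lagrangian. Among the multipliers $\lambda\in\mathbb R^N$ with this property, choose one for which $F_\lambda$ has the largest order.

Suppose that this order is below $N$. Then $\langle\xi\cdot c,\cdot\rangle$ is constant on the face of $F_\lambda$ for some nonzero $\xi\in\mathbb R^N$. It is not constant on $P$, by genericity and $n\ge N$. Move $\lambda$ in the appropriate one of the directions $\pm\xi$ until a further vertex of $P$ first becomes optimal. The old face is still optimal at that moment, so the optimal face has grown. This contradicts the choice of $\lambda$. Hence $F_\lambda\in\mathcal L$.

*Step 2. $|\mathcal L|\le2S(n,\kappa)$.*

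For $h\in\mathbb R^N$ and $F\in\mathcal L$, let $y^F\in Y(F)$ be the solution of $\langle c,y^F\rangle=h$. By Lemma 3.2, each coordinate $y^F(i,a)$ with $|F(i)|=2$ is a nonzero linear function of $h$. Fix $h$ so that none of these finitely many coordinates vanishes.

By Lemma 3.3 with $t=N$, there is a sign $\sigma=\sigma(F)$ such that $\sigma y^F$ has at most $\kappa$ negative states. At every other state with $|F(i)|=2$, delete from $F(i)$ one action on which $\sigma y^F$ is positive. The resulting pattern $F^\circ$ has order at most $\kappa$. It suffices to show that the pair $(F^\circ,\sigma)$ determines $F$.

Suppose that $F,G\in\mathcal L$ give the same pair, and take $\nu\in P$ with support $F^\circ$. For small $\varepsilon>0$, the points
$$\nu+\varepsilon\sigma y^F\qquad\text{and}\qquad\nu+\varepsilon\sigma y^G$$
lie in $P$ and have supports exactly $F$ and $G$. They have equal costs. Each maximizes a Lagrangian, so each maximizes the reward among the points with those costs. Their rewards are therefore equal, and each also maximizes the Lagrangian of the other. This gives $F\subset G\subset F$.

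*Step 3. Arbitrary data.*

Genericity requires only that finitely many nonzero polynomials in the entries of $\tilde r$ and $\tilde c$ do not vanish. So there are generic data $(r^t,c^t)\to(r,c)$, with $Q$, $\alpha$ and $\mu$ unchanged. Passing to a subsequence, we may assume that they all give the same list $\mathcal L$.

Let $\gamma$ admit a feasible policy. By compactness of $P$, some $\nu\in P$ is constrained optimal for the original data. By Step 1, the faces of the members of $\mathcal L$ contain points $\nu^t$ with
$$\langle c^t,\nu^t\rangle=\langle c^t,\nu\rangle,\qquad\langle r^t,\nu^t\rangle\ge\langle r^t,\nu\rangle.$$
Any limit point of $(\nu^t)$ lies in one of these finitely many faces and is constrained optimal for the original data. Thus $\mathcal L$ is complete. □

## References

1. Babson, E.K., Billera, L.J., Chan, C.S.: Neighborly cubical spheres and a cubical lower bound conjecture. Israel J. Math. **102**, 297–315 (1997)
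2. Beutler, F.J., Ross, K.W.: Time-average optimal constrained semi-Markov decision processes. Adv. in Appl. Probab. **18**, 341–359 (1986)
3. Donoho, D.L., Tanner, J.: Sparse nonnegative solution of underdetermined linear equations by linear programming. Proc. Natl. Acad. Sci. USA **102**, 9446–9451 (2005)
4. Feinberg, E.A., Shwartz, A.: Constrained discounted dynamic programming. Math. Oper. Res. **21**, 922–945 (1996)
5. Gale, D.: Neighborly and cyclic polytopes. Proc. Sympos. Pure Math. **7**, 225–232 (1963)
6. Huang, Y., Guo, X.: Constrained optimality for first passage criteria in semi-Markov decision processes. In: Hernández-Hernández, D., Minjárez-Sosa, A. (eds.) Optimization, Control, and Applications of Stochastic Systems, Chap. 11. Birkhäuser, Boston (2012)
7. Joswig, M., Ziegler, G.M.: Neighborly cubical polytopes. Discrete Comput. Geom. **24**, 325–344 (2000)
8. Li, Y., Ju, P., Shroff, N.B.: How to find the exact Pareto front for multi-objective MDPs? arXiv:2410.15557 (2024)
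9. Melekopoglou, M., Condon, A.: On the complexity of the policy improvement algorithm for Markov decision processes. ORSA J. Comput. **6**, 188–192 (1994)
10. Murty, K.G.: Computational complexity of parametric linear programming. Math. Programming **19**, 213–219 (1980)
11. Sanyal, R.: Topological obstructions for vertex numbers of Minkowski sums. J. Combin. Theory Ser. A **116**, 168–179 (2009)
12. Seidel, R.: The upper bound theorem for polytopes: an easy proof of its asymptotic version. Comput. Geom. **5**, 115–116 (1995)
13. Smale, S.: On the differential equations of species in competition. J. Math. Biol. **3**, 5–7 (1976)
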